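\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\nb}{\mathrm{ne}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\T}{^{\intercal}}
\newcommand{\avg}{\frac1K\sum_{k=1}^K}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{\Large\textbf{Exact Recovery of Multiple Graphical Models by Neighborhood Selection under Cellwise Contamination}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Moysidis and Li proved that simultaneous neighborhood selection recovers the graphs of several Gaussian subpopulations, given error-free data, a suitable initial estimator and a condition of irrepresentable type. We modify their method so that none of the three is needed. An adversary may replace a fraction $\varepsilon$ of the entries of every variable and shift the others by $\delta$ on average. Let $b$ be the smallest nonzero regression coefficient in absolute value, and let $M$ be one plus the largest $\ell_1$ norm of a coefficient vector. If the covariance eigenvalues are bounded below, a polynomial-time procedure recovers all $K$ graphs on $p$ vertices from $n$ observations each as soon as
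\[
b\gtrsim\sqrt{\log(pK)/n}+M\big(\delta+\varepsilon\sqrt{\log(1/\varepsilon)}\big).
\]
Apart from the factor $\sqrt{\log(1/\varepsilon)}$, this condition is necessary. The earlier guarantee for cellwise contamination carries a factor $M^2$ on both the sampling term and $\varepsilon$. We show that the term $M^2\varepsilon$ cannot be improved using bivariate marginals alone.
\end{abstract}

\section{Introduction}
Networks of genes, proteins or brain regions are often estimated from several related groups of subjects. With thousands of measurements per subject, almost every record may contain a few entries that are missing, censored or wrong, and discarding such records leaves no data. In this paper we ask how much damage of this kind is compatible with exact recovery of the networks.

Let $\mathbf X\sim\mathcal N_p(0,\Sigma)$ have precision matrix $\Omega=(\omega_{lj})$. Its graph has vertex set $\mathcal V=\{1,\dots,p\}$, and $l$ and $j$ are joined when $X_l$ and $X_j$ are dependent given the other variables. This happens exactly when the coefficient $\theta_{lj}=-\omega_{lj}/\omega_{jj}$ of $X_l$ in the regression of $X_j$ on the other variables is nonzero. For the moment, let $b$ be the smallest nonzero $|\theta_{lj}|$ and let $M=1+\max_j\sum_{l\ne j}|\theta_{lj}|$.

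\citet{mb} estimated the graph by one lasso regression per vertex. \citet{guo} and \citet{danaher} introduced penalized likelihoods for several graphs with common structure. \citet{ml} combined the two ideas in simultaneous neighborhood selection (SNS). Their main result, Theorem 2, states that one linearization step recovers each graph with probability tending to one. The number of graphs is fixed, the observations are exactly Gaussian, and there are four assumptions: an eigenvalue bound, tail bounds for an unspecified initial estimator, a weighted condition of irrepresentable type, and rate conditions that include $\log p/(nb^2)\to0$.

For error-free data, more is known. Order $b^{-2}\log p$ observations are necessary \citep{wwr}. Nonconvex penalties dispense with irrepresentable conditions \citep{zhang,lw}. \citet{misra} dispense with eigenvalue conditions by exhaustive search, and \citet{kelner} do so efficiently in special classes. The gain from shared supports is quantified by \citet{lounici}, \citet{cai} and \citet{dsiht}. For recent joint estimators see \citet{bhowal} and \citet{franch}.

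Cellwise contamination was formalized by \citet{alqallaf}. The established approach for graphs estimates each covariance robustly from two columns, and passes the result to a sparse inverse covariance estimator \citep{oc,tarr,wg,lt}. Without incoherence conditions, the best guarantee we know is the entrywise bound of \citet{lt}. After thresholding, it gives exact recovery when
\begin{equation}\label{old}
b\gtrsim M^2\big(\sqrt{\log p/n}+\varepsilon\big),
\end{equation}
where $\varepsilon$ is the contaminated fraction of each column. Regression with an adversarial budget for each column was studied by \citet{ccm} and \citet{diak} for uncorrelated predictors, a restriction that nodewise regressions do not satisfy.

Our results improve on this work in three ways. First, we obtain the conclusion of Moysidis and Li for contaminated data and any number of graphs, with no assumption on an initial estimator and no irrepresentable condition. Second, we remove $M^2$ from the first term of \eqref{old} and replace it by $M\sqrt{\log(1/\varepsilon)}$ in the second. Suppose, for example, that vertices have $q$ neighbors with coefficients of order $q^{-1/2}$. The sample size then falls from $q^3\log p$ to $q\log p$, and the tolerated contamination rises from $q^{-3/2}$ to $1/(q\sqrt{\log q})$. Third, we prove that the new powers of $M$ are optimal.

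There are some qualifications. Our estimator is a modification of SNS and is more expensive to compute. Our eigenvalue bound concerns the whole covariance matrix, whereas that of Moysidis and Li concerns the sample covariance of each neighborhood. A factor $\sqrt{\log(1/\varepsilon)}$ separates our upper and lower bounds for replaced cells. We do not claim that the rates for error-free data are new.

Section 2 describes the data and the criterion, and Section 3 gives the algorithm. Section 4 states the results, which are proved in the Appendix.

\section{Methodology}
\subsection{Contaminated Subpopulations}
For $k=1,\dots,K$, let $\X^{(k)}=(x_{il}^{(k)})$ be an $n\times p$ matrix with independent $\mathcal N_p(0,\Sigma^{(k)})$ rows, where $p\ge2$. The $K$ matrices are independent. Let $\mathcal E^{(k)}$ be the $k$-th edge set, $\mathcal E=\bigcup_k\mathcal E^{(k)}$, and $\nb(j)$ the neighborhood of $j$ in $\mathcal E$. For $u\in\mathbb R^K$ write
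\[
|u|_K=\Big(\avg (u^{(k)})^2\Big)^{1/2}.
\]
Put $\theta_{lj}=(\theta_{lj}^{(1)},\dots,\theta_{lj}^{(K)})$ and
\[
M=1+\max_j\sum_{l\ne j}|\theta_{lj}|_K .
\]

We observe $y_{il}^{(k)}$ in place of $x_{il}^{(k)}$. In column $l$ of subpopulation $k$, the entries in an unknown set $O_l^{(k)}$ of rows are arbitrary, and the others may be distorted. The size of the damage is
\[
\varepsilon_l^{(k)}=\frac{|O_l^{(k)}|}{n},\qquad
\delta_l^{(k)}=\frac1n\sum_{i\notin O_l^{(k)}}|y_{il}^{(k)}-x_{il}^{(k)}|.
\]
Both the positions and the values may depend on all the Gaussian data. A missing entry is recorded as zero and counted in $O_l^{(k)}$. Rounding errors contribute to $\delta_l^{(k)}$.

The method takes as input a lower bound $\xi$ on the eigenvalues, a lower bound $b$ on the signal, and upper bounds $\varepsilon,\delta$ on the damage. These are specified in Section 4. It also takes a confidence parameter $L\ge\log(pK)$. It does not use $M$ or the degrees.

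\subsection{Robust Simultaneous Neighborhood Selection}
Let $B=\sqrt{2\log(1/\varepsilon)}$, and let $\tilde\X^{(k)}$ be the observed matrix with every entry clipped to $[-B,B]$. If $\varepsilon=0$, nothing is clipped and $B\varepsilon$ means zero. We use the Huber loss
\[
\rho(u)=\begin{cases}u^2/2,&|u|\le20,\\ 20|u|-200,&|u|>20,\end{cases}
\qquad \ell(r)=\frac1n\sum_{i=1}^n\rho(r_i).
\]

Let $e_1,\dots,e_p$ be the coordinate vectors. A \emph{contrast} is a vector $a=e_j$, or $a=e_j\pm e_l$ with $j<l$. Its support is denoted by $J$. For an array $\theta=(\theta_m^{(k)})\in\mathbb R^{p\times K}$ put
\[
\|\theta\|_*=\sum_m|\theta_m|_K,\qquad \|\theta\|^2=\sum_m|\theta_m|_K^2,\qquad
\tilde H_a^{(k)}(\theta)=\ell\big(\tilde\X^{(k)}(a-\theta^{(k)})\big).
\]
Let $\mathcal C_a$ be the set of arrays with $\theta_m=0$ for $m\in J$ and $\|\theta^{(k)}\|_2\le3/\sqrt\xi$ for all $k$. Our criterion for vertex $j$ is
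\begin{equation}\label{criterion}
\avg\tilde H_{e_j}^{(k)}(\theta)+2\mu\|\theta\|_*+\lambda\sum_m\min\{|\theta_m|_K,b/2\},\qquad\theta\in\mathcal C_{e_j},
\end{equation}
where
\[
\mu=20(\delta+3B\varepsilon+5L/n),\qquad \lambda=c_0b,
\]
and $c_0\in(0,1)$ depends only on $\xi$.

The last term takes the place of the square-root penalty of SNS. It is a group version of the capped penalty of \citet{zhang}; see also \citet{gong}. The middle term pays for errors in the columns. This use of an $\ell_1$ norm goes back to \citet{xcm} and \citet{rt}.

\section{Computation}
\subsection{Penalty linearization}
As in SNS, we apply the local linear approximation of \citet{zl}. For \eqref{criterion} it produces convex programs of the form
\begin{equation}\label{program}
\min_{\theta\in\mathcal C_a}\ \avg\tilde H_a^{(k)}(\theta)+2\mu\|\theta\|_*+\lambda\sum_{m\notin W}|\theta_m|_K .
\end{equation}
Let $\hat\theta(a,W)$ be any feasible point whose value is within $\mu$ of the minimum. Starting from $A_j^0=\varnothing$, compute
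\[
A_j^t=\big\{m:\ |\hat\theta_m(e_j,A_j^{t-1})|_K\ge b/2\big\},\qquad t=1,\dots,\lceil\log_2n\rceil,
\]
and call the last set $A_j$.

\subsection{Edge tests}
At the contamination levels we allow, we can only show that $A_j$ is close to $\nb(j)$. The difficulty is that perturbing a strongly convex criterion by $\eta$ can move its minimizer by $\sqrt\eta$. The minimum \emph{value}, however, moves by at most $\eta$. We therefore decide each edge by comparing two values.

For $j<l$, put $W=(A_j\cup A_l)\setminus\{j,l\}$ and $a_\pm=e_j\pm e_l$, and define
\[
V_{jl}=\avg\Big|\tilde H^{(k)}_{a_+}\big(\hat\theta(a_+,W)\big)-\tilde H^{(k)}_{a_-}\big(\hat\theta(a_-,W)\big)\Big|.
\]
The estimated edge set is
\[
\hat{\mathcal E}=\{(j,l):\ V_{jl}\ge\xi^2b/1600\}.
\]
Deleting a predictor with coefficient $b$ changes a regression loss by order $b^2$. By contrast, the residual variances of $X_j+X_l$ and $X_j-X_l$ differ by order $b$. Hence $V_{jl}$ tolerates a perturbation of order $b$.

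Comparing the spread of a sum with that of a difference is the device of \citet{gk}. Regressing a pair of variables on all the others was used by \citet{ren}.

\subsection{Computational complexity}
The method solves $p\lceil\log_2n\rceil+p(p-1)$ programs of the form \eqref{program}. Each is convex, has at most $Kp$ variables constrained to Euclidean balls, and is needed only to accuracy $\mu\ge1/n$. The running time is therefore polynomial.

\section{Asymptotics}
Our bounds hold for finite samples, so $p,K,b,M,\varepsilon$ and $\delta$ may all vary with $n$.

\begin{assumption}\label{A}
For every $k$, the diagonal entries of $\Sigma^{(k)}$ are at most $1$ and its smallest eigenvalue is at least $\xi>0$.
\end{assumption}

\begin{assumption}\label{B}
We have $0<b\le1$, and $K^{-1}\sum_k|\theta_{lj}^{(k)}|\ge b$ for all $j$ and all $l\in\nb(j)$.
\end{assumption}

\begin{assumption}\label{C}
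For every $l$, $|\varepsilon_l|_K\le\varepsilon\le1/8$ and $|\delta_l|_K\le\delta$.
\end{assumption}

The largest eigenvalue is unrestricted. Coefficients may change size or sign between subpopulations, and may vanish in some of them.

\begin{theorem}\label{upper}
There are constants $c_0,C_0>0$, depending only on $\xi$, with the following property. Suppose that Assumptions \ref{A} and \ref{B} hold and
\begin{equation}\label{signal}
b\ge C_0\left\{\sqrt{\frac{1+L/K}{n}}+M\Big(\delta+\varepsilon\sqrt{\log(1/\varepsilon)}+\frac Ln\Big)\right\}.
\end{equation}
Then, with probability at least $1-12e^{-2L}$, we have $\hat{\mathcal E}=\mathcal E$ simultaneously for all contaminations that satisfy Assumption \ref{C}.
\end{theorem}

When the graphs coincide, this recovers all of them. Pooling reduces the first term of \eqref{signal} by a factor of order $\sqrt{\min(K,L)}$. It also allows each variable to be lost entirely in up to $\varepsilon^2K$ subpopulations. When the graphs differ, let $\hat{\mathcal E}^{(k)}$ be the output of the method on subpopulation $k$ alone, with the same $L\ge\log(pK)$.

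\begin{corollary}\label{each}
Suppose that each subpopulation on its own satisfies Assumptions \ref{A}--\ref{C}, with $M\le M_0$. There is a constant $C_1$, depending only on $\xi$, such that if
\begin{equation}\label{signal2}
b\ge C_1\Big\{\sqrt{L/n}+M_0\big(\delta+\varepsilon\sqrt{\log(1/\varepsilon)}\big)\Big\},
\end{equation}
then
\[
P\big(\hat{\mathcal E}^{(k)}=\mathcal E^{(k)}\text{ for all }k\big)\ge1-12e^{-L}.
\]
If all degrees are at most $q$, one may take $M_0=1+\sqrt{q/\xi}$.
\end{corollary}

For fixed $K$ and $\xi$ and error-free data, the choice $L=\{nb^2\log(pK)\}^{1/2}$ gives consistency whenever $\log p/(nb^2)\to0$. This is only the first of the three rate conditions of \citet{ml}.

The next theorem shows that \eqref{signal2} is necessary, up to constants and the factor $\sqrt{\log(1/\varepsilon)}$. Let $\mathcal P(M_0)$ be the class of models in which each subpopulation on its own satisfies Assumptions \ref{A} and \ref{B} with $M\le M_0$. These assumptions force $M\le2/(\xi b)$, so the range of $M_0$ below is the full range up to constants.

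\begin{theorem}\label{lower}
Let $\xi\le1/16$, $b\le1/32$, $2\le M_0\le1/(8b)$, $p\ge\max(16,M_0^2+2)$ and $L=\log(pK)$. In each case below, every estimator errs with probability at least $1/4$ for some model in $\mathcal P(M_0)$ and some contamination that satisfies Assumption \ref{C} in each subpopulation.
\begin{enumerate}
\item The target is $(\mathcal E^{(1)},\dots,\mathcal E^{(K)})$, and either $nb^2\le L/8$ or $b\le M_0(\delta+\varepsilon)/40$.
\item The matrices $\Sigma^{(k)}$ are known to be equal and the target is $\mathcal E$. Either $nKb^2\le(\log p)/8$, or both $n\ge M_0L/b$ and $b\le M_0(\delta+\varepsilon)/40$.
\end{enumerate}
\end{theorem}

In particular, when $\varepsilon=0$ the minimax boundary for recovering all $K$ graphs is of exact order $\sqrt{\log(pK)/n}+M_0\delta$.

Finally, the limit of a pairwise covariance estimator depends only on the bivariate marginals of the contaminated law. These already fail to identify the graph at the contamination level in \eqref{old}.

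\begin{proposition}\label{pairwise}
There are numerical constants $b_0,C_2>0$ for which the following holds. Let $K=1$, $\xi\le1/16$, $b\le b_0$, $4\le M_0\le b^{-1/2}$ and $p\ge M_0^2$. Then there exist $\Sigma,\Sigma'\in\mathcal P(M_0)$ with different graphs, distributions $Q,Q'$, and $\varepsilon\le C_2b/M_0^2$ such that
\[
(1-\varepsilon)\mathcal N_p(0,\Sigma)+\varepsilon Q\quad\text{and}\quad(1-\varepsilon)\mathcal N_p(0,\Sigma')+\varepsilon Q'
\]
have the same bivariate marginals.
\end{proposition}

\section{Appendix}
We use the symmetrization, contraction and bounded differences inequalities, and the following standard facts \citep{blm}. If $f$ is an $s$-Lipschitz function of a standard Gaussian vector, then $\mathrm{Var}(f)\le s^2$ and $P(f>\E f+s\sqrt{2x})\le e^{-x}$. Also $P(\chi^2_K>2K+3x)\le e^{-x}$ and $P(\chi_n^2>2n)\le e^{-n/8}$.

Lemmas \ref{clip}--\ref{gap} are under the hypotheses of Theorem \ref{upper}. The letter $C$ denotes constants that depend on $\xi$ but not on $c_0$ or $C_0$. We choose $c_0$ small first and $C_0$ large afterwards. Put $\nu=80\sqrt{(1+L/K)/n}$. By \eqref{signal},
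\begin{equation}\label{small}
\nu\le80b/C_0,\qquad \mu M\le100b/C_0,\qquad ML/n\le b/C_0 .
\end{equation}
Thus $n\ge C_0L$, and we may assume $\nu\le\lambda/2$ and $\mu\le\lambda$. Let $H_a^{(k)}(\theta)=\ell(\X^{(k)}(a-\theta^{(k)}))$ be the loss on the Gaussian data. All the events below depend on those data only.

\begin{lemma}\label{clip}
With probability at least $1-e^{-2L}$, for every contamination satisfying Assumption \ref{C}, every contrast $a$ and every $\theta$,
\[
\avg|\tilde H_a^{(k)}(\theta)-H_a^{(k)}(\theta)|\le\mu(2+\|\theta\|_*).
\]
\end{lemma}
\begin{proof}
Suppose $\varepsilon>0$, so that $2\le B<\infty$. A Gaussian entry $x$ satisfies $P(|x|>u)\le e^{-u^2/2}$, and hence
\[
\E e^{(|x|-B)_+}\le1+\int_0^\infty e^{u-(B+u)^2/2}\,du\le1+\varepsilon .
\]
By Markov's inequality, $n^{-1}\sum_i(|x_{im}^{(k)}|-B)_+\le\varepsilon+5L/n$ for all $m,k$, except with probability $pKe^{-5L}$.

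A clipped observation differs from $x$ by at most $\min(|y-x|,2B)+(|x|-B)_+$. So $d_m^{(k)}=n^{-1}\sum_i|\tilde x_{im}^{(k)}-x_{im}^{(k)}|$ satisfies
\[
|d_m|_K\le\delta+2B\varepsilon+\varepsilon+5L/n\le\mu/20 .
\]
This bound is immediate if $\varepsilon=0$. Since $\rho$ is $20$-Lipschitz, the $k$-th difference of losses is at most $20\sum_md_m^{(k)}(|a_m|+|\theta_m^{(k)}|)$. Average over $k$ and apply the Cauchy--Schwarz inequality for each $m$.
\end{proof}

For $r\in\mathbb R^n$ and $v\in\mathbb R^p$, suppressing $k$, write $\|v\|_\Sigma^2=v\T\Sigma v$ and
\[
D(r,v)=\ell(r-\X v)-\ell(r)+n^{-1}\rho'(r)\T\X v\ \ge0 ,
\]
where $\rho'$ acts coordinatewise. The next lemma is a small-ball argument in the manner of \citet{mendelson}.

\begin{lemma}\label{curv}
With probability at least $1-e^{-2L}$, for all $k$, all $r$ with $\ell(r)\le4$ and all $v$,
\[
D(r,v)\ge\frac{\min(\|v\|_\Sigma^2,36)}{400}-\frac{400L}{n}\|v\|_1^2 .
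\]
The last term can be omitted if $v$ has at most $4M/b$ nonzero entries.
\end{lemma}
\begin{proof}
Let $R=\sqrt{n/L}/400$ and $\mathcal S=\{v:\|v\|_\Sigma=1,\ \|v\|_1\le R\}$. The function $\phi(u)=\min\{1,(10|u|-1)_+\}$ is $10$-Lipschitz. It vanishes for $|u|\le0.1$ and equals $1$ for $|u|\ge0.2$. For $v\in\mathcal S$ and a row $x_i$, we therefore have $\E\phi(x_i\T v)\ge0.84$. By symmetrization and contraction,
\[
\E\sup_{v\in\mathcal S}\frac1n\sum_i\{\E\phi(x_i\T v)-\phi(x_i\T v)\}\le20R\sqrt{2\log(2p)/n}\le0.1 .
\]
By bounded differences, the supremum is at most $0.2$ for all $k$, except with probability $Ke^{-n/50}\le e^{-2L}$. On this event, every $v$ with $\|v\|_1\le R\|v\|_\Sigma$ satisfies $|x_i\T v|\ge\|v\|_\Sigma/10$ in at least $0.64n$ rows.

Since $\rho(10)=50$, at most $0.08n$ rows have $|r_i|>10$. Every row contributes a nonnegative amount to $nD(r,v)$, and a row with $|r_i|\le10$ contributes at least $\min(|x_i\T v|,10)^2/2$. At least $n/2$ rows have both $|r_i|\le10$ and $|x_i\T v|\ge\|v\|_\Sigma/10$. This gives the bound without its last term when $\|v\|_1\le R\|v\|_\Sigma$. For all other $v$ the stated bound is negative.

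Finally, a vector with at most $4M/b$ nonzero entries satisfies $\|v\|_1\le\{4M/(b\xi)\}^{1/2}\|v\|_\Sigma\le R\|v\|_\Sigma$ by \eqref{small}.
\end{proof}

Fix a contrast $a$, and let $U=\bigcup_{j\in J}\nb(j)\setminus J$. Assumption \ref{B} gives $|\theta_{mj}|_K\ge b$ for $m\in\nb(j)$, so $|U|\le2M/b$. In each subpopulation
\[
\X a=\X\beta+z,\qquad z\sim\mathcal N_n(0,\sigma^2I),
\]
where $z$ is independent of the columns outside $J$. Here $\beta_J=0$ and
\[
\sigma^2=a_J\T(\Omega_{JJ})^{-1}a_J\in[\xi,4],\qquad \beta_m=-a_J\T(\Omega_{JJ})^{-1}\Omega_{Jm}\quad(m\notin J).
\]
Thus $\beta$ is supported on $U$, and $\xi\|\beta^{(k)}\|_2^2\le a\T\Sigma^{(k)}a\le4$. The entries of $(\Omega_{JJ})^{-1}$ are at most $1$ in absolute value, and $\omega_{jj}\le1/\xi$. Hence
\begin{equation}\label{beta}
|\beta_m|_K\le\frac2\xi\sum_{j\in J}|\theta_{mj}|_K\qquad(m\in U).
\end{equation}

For $S\subset U$, let $v_S^{(k)}$ minimize $\ell(z^{(k)}-\X^{(k)}v)$ over vectors supported on $S$, taking the minimizer of least norm. The \emph{oracle} is $\theta^\circ=\beta+v_U$. It minimizes each $H_a^{(k)}$ over arrays supported on $U$. Let $G^{(k)}$ be the gradient of $H_a^{(k)}$ with respect to $\theta^{(k)}$ at $\theta^\circ$, so that $G_m=0$ for $m\in U$. To control the oracle we leave out one predictor at a time, as in \citet{elk}.

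\begin{lemma}\label{oracle}
On the event of Lemma \ref{curv}, and outside a further event of probability $4e^{-2L}$, the following hold for every contrast.
\begin{enumerate}
\item $\theta^\circ\in\mathcal C_a$, and $H_a^{(k)}(\theta^\circ)\le4$ for all $k$.
\item $|G_m|_K\le\nu$ for $m\notin U\cup J$.
\item $|\theta_m^\circ-\beta_m|_K\le b/4$ and $|\theta^\circ_m|_K\le(3/\xi)\sum_{j\in J}|\theta_{mj}|_K$ for $m\in U$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $p^2$ contrasts. Except with probability $p^2Ke^{-n/8}\le e^{-2L}$, we have $\ell(z)\le\|z\|_2^2/(2n)\le4$ for all of them and all $k$. Then $\ell(z-\X v_S)\le4$ for every $S$.

For $m\notin J$ put
\[
r_m=z-\X v_{U\setminus\{m\}},\qquad g_m=n^{-1}\X_m\T\rho'(r_m),
\]
where $\X_m$ is the $m$-th column. The vector $\rho'(r_m)$ is a function of $z$ and the columns in $U\setminus\{m\}$. It is orthogonal to those columns, and its norm is at most $20\sqrt n$. The column $\X_m$ is a linear combination of those columns plus a $\mathcal N_n(0,s^2I)$ vector, $s\le1$, that is independent of them and of $z$.

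It follows that $|g_m^{(k)}|\le20|Z_k|/\sqrt n$, with $Z_1,\dots,Z_K$ independent standard Gaussian. Except with probability $3p^3Ke^{-5L}\le3e^{-2L}$, for all $a$ and $m$,
\begin{equation}\label{g}
\max_k|g_m^{(k)}|\le20\sqrt{10L/n},\qquad |g_m|_K\le\nu .
\end{equation}
For $m\notin U\cup J$ we have $G_m=-g_m$, which proves part 2.

For $m\in U$, fix $k$ and let $w=v_U-v_{U\setminus\{m\}}$. Convexity gives $\ell(r_m-t\X w)\le\ell(r_m)$ for $0\le t\le1$. Therefore
\[
D(r_m,tw)\le tg_mw_m\le|g_m|\,\|tw\|_2 .
\]
Choose $t$ with $\|tw\|_2=\min(\|w\|_2,1)$. Lemma \ref{curv} yields $\min(\|w\|_2,1)\le400|g_m|/\xi$, and the right side is less than $1$. Since $w_m=\theta_m^\circ-\beta_m$,
\[
|\theta_m^{\circ(k)}-\beta_m^{(k)}|\le400|g_m^{(k)}|/\xi .
\]
Together with \eqref{g} and \eqref{small}, this gives the first claim of part 3. The second follows from \eqref{beta}, because $\sum_{j\in J}|\theta_{mj}|_K\ge b$ on $U$. We also get $\|\theta^{\circ(k)}-\beta^{(k)}\|_2^2\le CML/(bn)\le1$, which completes part 1.
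\end{proof}

We measure the error of a candidate neighborhood $A\subset\mathcal V\setminus\{j\}$ by
\[
\err_j(A)=\sum_{m\in\nb(j)\setminus A}|\theta_{mj}|_K+b\,|A\setminus\nb(j)| .
\]
The next lemma is deterministic, so its sets may depend on the data.

\begin{lemma}\label{stable}
Suppose that the conclusions of Lemmas \ref{clip}--\ref{oracle} hold. Let $a$ be a contrast, and let $S_j\subset\mathcal V\setminus\{j\}$, $j\in J$, satisfy $F:=\sum_{j\in J}\err_j(S_j)\le2M$. Put $W=\bigcup_{j\in J}S_j\setminus J$ and $\hat\theta=\hat\theta(a,W)$. Then
\[
\|\hat\theta-\theta^\circ\|^2+\avg\big|\tilde H_a^{(k)}(\hat\theta)-H_a^{(k)}(\theta^\circ)\big|\le C(\mu M+\lambda F).
\]
\end{lemma}
\begin{proof}
Put
\[
\Gamma=\mu M+\lambda F\le3\lambda M,\qquad \Delta=\hat\theta-\theta^\circ,\qquad \tau=\sum_{m\notin U\cup W}|\Delta_m|_K .
\]
We have $|W\setminus U|\le F/b$. By part 3 of Lemma \ref{oracle}, $\|\theta^\circ\|_*\le6M/\xi$ and $\sum_{m\notin W}|\theta_m^\circ|_K\le3F/\xi$.

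Let $D_k$ be the value of $D$ in subpopulation $k$ at the oracle residual and the vector $\Delta^{(k)}$, and let $\bar D=K^{-1}\sum_kD_k$. Then
\begin{equation}\label{expand}
H_a^{(k)}(\hat\theta)-H_a^{(k)}(\theta^\circ)=\langle G^{(k)},\Delta^{(k)}\rangle+D_k .
\end{equation}
Since $G$ vanishes on $U$, $\Delta$ vanishes on $J$, and $\nu^2/b\le\lambda$,
\begin{equation}\label{linear}
\avg|\langle G^{(k)},\Delta^{(k)}\rangle|\le\nu\tau+\nu\sqrt{F/b}\,\|\Delta\|\le\frac{\lambda\tau}2+\sqrt\Gamma\,\|\Delta\| .
\end{equation}
Compare the values of \eqref{program} at $\hat\theta$ and at $\theta^\circ$, and apply Lemma \ref{clip} at both points. This gives
\[
\avg\{H_a^{(k)}(\hat\theta)-H_a^{(k)}(\theta^\circ)\}+\mu\|\hat\theta\|_*+\lambda\tau\le5\mu+3\mu\|\theta^\circ\|_*+3\lambda F/\xi\le C\Gamma .
\]
By \eqref{expand} and \eqref{linear},
\begin{equation}\label{basic}
\bar D+\mu\|\hat\theta\|_*+\lambda\tau/2\le C\Gamma+\sqrt\Gamma\,\|\Delta\| .
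\end{equation}
In particular $\tau^2\le C(\Gamma/\lambda^2)(\Gamma+\|\Delta\|^2)$. Since $|U\cup W|\le4M/b\le4M/\lambda$,
\[
\|\Delta\|_*^2\le2|U\cup W|\,\|\Delta\|^2+2\tau^2\le\frac{CM}\lambda(\Gamma+\|\Delta\|^2).
\]
Both arrays lie in $\mathcal C_a$, so $\xi\|\Delta^{(k)}\|_2^2\le36$. Minkowski's inequality gives $K^{-1}\sum_k\|\Delta^{(k)}\|_1^2\le\|\Delta\|_*^2$. Hence, by Lemma \ref{curv} and \eqref{small},
\[
\bar D\ge\frac{\xi\|\Delta\|^2}{400}-\frac{C}{c_0C_0}(\Gamma+\|\Delta\|^2)\ge\frac{\xi\|\Delta\|^2}{800}-\Gamma .
\]
Substituting in \eqref{basic} yields $\|\Delta\|^2\le C\Gamma$. Each term on the left of \eqref{basic} is then at most $C\Gamma$. By Lemma \ref{clip}, \eqref{expand} and \eqref{linear}, the average in the statement is at most
\[
\mu(2+\|\hat\theta\|_*)+\lambda\tau/2+\sqrt\Gamma\,\|\Delta\|+\bar D\le C\Gamma .\qedhere
\]
\end{proof}

Let $V_{jl}^\circ$ be defined like $V_{jl}$, with each fitted loss replaced by the oracle loss $H_a^{(k)}(\theta^\circ)$ of the same contrast.

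\begin{lemma}\label{gap}
On the event of Lemma \ref{curv}, and outside a further event of probability $3e^{-2L}$, we have $V_{jl}^\circ\le4\nu$ for all $(j,l)\notin\mathcal E$ and $V_{jl}^\circ\ge\xi^2b/800-4\nu$ for all $(j,l)\in\mathcal E$.
\end{lemma}
\begin{proof}
The contrasts $a_+$ and $a_-$ have the same set $U$. Condition on the columns in $U$, and define
\[
h_k(z)=\min_{\mathrm{supp}(v)\subset U}\ell(z-\X^{(k)}v),\qquad f_k(\sigma)=\E h_k(\sigma Z),\quad Z\sim\mathcal N_n(0,I).
\]
The oracle losses are $h_k(z_\pm^{(k)})$. The function $h_k$ is convex and $20/\sqrt n$-Lipschitz, and $h_k(0)=0$. So $f_k$ is convex and $f_k(0)=0$.

Fix a sign and let $u^{(k)}=h_k(z_\pm^{(k)})-f_k(\sigma_\pm^{(k)})$. As a function of the standardized noise, $u^{(k)}$ is $40/\sqrt n$-Lipschitz and $|u|_K$ is $40/\sqrt{nK}$-Lipschitz. The variance bound gives $\E|u|_K\le40/\sqrt n$. Hence, except with probability $3p^2Ke^{-5L}$, for all pairs and both signs,
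\[
\max_k|u^{(k)}|\le40\sqrt{10L/n}\le\xi/800,\qquad |u|_K\le2\nu .
\]
Thus $V_{jl}^\circ$ is within $4\nu$ of $K^{-1}\sum_k|f_k(\sigma_+^{(k)})-f_k(\sigma_-^{(k)})|$. In each subpopulation
\[
\sigma_+^2-\sigma_-^2=\frac{-4\omega_{jl}}{\omega_{jj}\omega_{ll}-\omega_{jl}^2}.
\]
This vanishes for all $k$ if $(j,l)\notin\mathcal E$, which proves the first claim. In general its absolute value is at least $4\xi|\theta_{lj}^{(k)}|$. Since $\sigma_++\sigma_-\le4$, we get $|\sigma_+-\sigma_-|\ge\xi|\theta_{lj}^{(k)}|$.

The vector $v=a_\pm-\theta^{\circ(k)}$ has at most $4M/b$ nonzero entries, and $\|v\|_\Sigma\ge\sigma_\pm$ by the definition of residual variance. Lemma \ref{curv} gives $h_k(z_\pm)=D(0,v)\ge\sigma_\pm^2/400$. Hence $f_k(\sigma_\pm)\ge\sigma_\pm^2/800$. Let $\sigma\le\sigma'$ be the two values $\sigma_\pm$ in increasing order. By convexity,
\[
f_k(\sigma')-f_k(\sigma)\ge(\sigma'-\sigma)\frac{f_k(\sigma)}\sigma\ge\frac{\xi^2|\theta_{lj}^{(k)}|}{800}.
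\]
Average over $k$ and use Assumption \ref{B}.
\end{proof}

\medskip
{\large\textbf{Proof of Theorem \ref{upper}}}
\begin{proof}
The conclusions of all five lemmas hold with probability at least $1-12e^{-2L}$. Work on this event, with any contamination that satisfies Assumption \ref{C}.

Fix $j$ and let $F_t=\err_j(A_j^t)$, so that $F_0\le M$. Suppose $F_{t-1}\le M$, and let $\Delta=\hat\theta(e_j,A_j^{t-1})-\theta^\circ$. For this contrast $\beta_m=\theta_{mj}$. If $m\in\nb(j)\setminus A_j^t$, then part 3 of Lemma \ref{oracle} gives
\[
|\Delta_m|_K\ge|\theta_{mj}|_K-3b/4\ge|\theta_{mj}|_K/4,
\]
and therefore $|\theta_{mj}|_K\le16|\Delta_m|_K^2/b$. If $m\in A_j^t\setminus\nb(j)$, then $|\Delta_m|_K\ge b/2$, and therefore $b\le4|\Delta_m|_K^2/b$. By Lemma \ref{stable} and \eqref{small},
\[
F_t\le\frac{16\|\Delta\|^2}b\le Cc_0F_{t-1}+\frac C{C_0}\le\frac{F_{t-1}}2+\frac14 .
\]
So $F_t\le M$ for all $t$, and $\err_j(A_j)\le M/n+1/2\le1$.

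Now apply Lemma \ref{stable} to $a_+$ and $a_-$ with the sets $A_j$ and $A_l$, for which $F\le2$. We obtain
\[
|V_{jl}-V_{jl}^\circ|+4\nu\le C(\mu M+\lambda+\nu)\le C(c_0+1/C_0)\,b<\xi^2b/1600 .
\]
By Lemma \ref{gap}, $V_{jl}$ is above the threshold for every edge and below it for every other pair.
\end{proof}

\medskip
{\large\textbf{Proof of Corollary \ref{each}}}
\begin{proof}
In a single subpopulation, $\xi\sum_{l\ne j}\theta_{lj}^2\le\Sigma_{jj}\le1$. The Cauchy--Schwarz inequality gives $M\le1+\sqrt{q/\xi}$. Since $|\theta_{lj}|\le\theta_{lj}^2/b$, we also have $M\le2/(\xi b)$. By \eqref{signal2}, $ML/n\le2b/(\xi C_1^2)$. So \eqref{signal} holds with $K=1$ when $C_1$ is large. Apply Theorem \ref{upper} to each subpopulation, and note that $Ke^{-2L}\le e^{-L}$.
\end{proof}

\medskip
{\large\textbf{Proof of Theorem \ref{lower}}}
\begin{proof}
\emph{Sampling error.} This part is the usual argument of \citet{wwr}. Fix $\lfloor p/2\rfloor$ disjoint pairs of vertices. Start from identity covariances, and give correlation $b$ to one pair in one subpopulation. This yields $N=K\lfloor p/2\rfloor$ models in $\mathcal P(M_0)$ with distinct targets. The Kullback--Leibler divergence of each from the identity model is $-(n/2)\log(1-b^2)\le nb^2$.

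By Fano's inequality the error probability is at least $1-(nb^2+\log2)/\log N$. Since $N\ge8$ and $\log N\ge L/2$, this exceeds $1/4$ when $nb^2\le L/8$. In case 2, place the same pair in all subpopulations. Then $N=\lfloor p/2\rfloor$, the divergence is at most $nKb^2$, and the same calculation applies.

\emph{Contamination.} In case 1 we may now assume $n>L/(8b^2)\ge M_0L/b$. In both cases, then, $n\ge M_0L/b$, and either $\delta\ge16b/M_0$ or $\varepsilon\ge24b/M_0$.

Let $d=\lfloor M_0^2\rfloor$ and $t=4b\le1/8$, so that $t/\sqrt d\le8b/M_0$. Call the vertices $3,\dots,d+2$ leaves, and let $u$ equal $d^{-1/2}$ on the leaves and zero elsewhere. Let $\mathbf X$ have precision matrix
\[
\Omega=I+\tfrac14\{(e_1+e_2)u\T+u(e_1+e_2)\T\},
\]
and let $\mathbf X'=\mathbf X+tX_2u$. The precision matrix of $\mathbf X'$ is $\Omega'=(I-te_2u\T)\Omega(I-tue_2\T)$. Up to symmetry, it differs from $\Omega$ only in the entries
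\[
\omega'_{12}=-b,\qquad \omega'_{22}=1-t/2+t^2,\qquad \omega'_{m2}=(1/4-t)/\sqrt d\quad(m\text{ a leaf}).
\]
The graphs differ in the edge $(1,2)$. In both matrices the diagonal entries lie in $[15/16,1]$, and the nonzero off-diagonal entries are at least $b$ in absolute value. Both have $M\le1+\sqrt d/2\le M_0$. The spectrum of $\Omega$ lies in $[1-\sqrt2/4,1+\sqrt2/4]$, so both spectra lie in $[1/4,4]$. Hence the laws of $\mathbf X/2$ and $\mathbf X'/2$, each used in all subpopulations, belong to $\mathcal P(M_0)$.

Under the second model the adversary does nothing. Under the first, it replaces the sample by a coupled sample from the second whenever Assumption \ref{C} permits this in every subpopulation.

If $\delta\ge16b/M_0$, use the coupling $\mathbf X'=\mathbf X+tX_2u$. The mean distortion of a leaf column is at most $8b/M_0$ times the sample mean of $|X_2|/2$. That sample mean is at most $2$ for all $k$, except with probability $Ke^{-n/2}$.

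If $\varepsilon\ge24b/M_0$, use a coordinatewise coupling, a device that appears in \citet{lprt} and \citet{diak}. The pair $(X_1,X_2)$ has the same law in both models. Given this pair, the leaves are independent with unit variance in both models, and their means differ by $tX_2/\sqrt d$. Couple each leaf maximally and keep the other coordinates equal. A leaf then changes with probability at most $t\,\E|X_2|/(2\sqrt d)\le4b/M_0$, independently across rows. By Chernoff's bound, no column has more than $24bn/M_0$ changes, except with probability $pK2^{-24bn/M_0}\le pK2^{-24L}$.

In either case the two observed laws are within total variation distance $1/2$. One of the two error probabilities is therefore at least $1/4$.
\end{proof}

\medskip
{\large\textbf{Proof of Proposition \ref{pairwise}}}
\begin{proof}
Let $d=\lfloor M_0^2/16\rfloor$ and $t=8b$. Take two disjoint groups of $d$ vertices outside $\{1,2\}$. Let $u$ and $v$ be their indicator vectors divided by $\sqrt d$, and let $w=e_1+e_2+u+v$. Define
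\[
\Omega=I+\tfrac12(ww\T-e_1e_2\T-e_2e_1\T),\qquad \Sigma=\Omega^{-1},\qquad \Sigma'=\Sigma+t(uv\T+vu\T).
\]
The spectrum of $\Omega$ lies in $[1/2,7/2]$. For small $b_0$, the matrix $\Sigma'$ is positive definite, and in operator norm
\[
\Omega'=\Omega-t\,\Omega(uv\T+vu\T)\Omega+O(t^2).
\]
Hence $\omega_{12}=0$, while $\omega'_{12}=-t/2+O(t^2)$. We may assume that $|\omega'_{12}|\ge2b$ and that $\Omega'-\Omega$ has operator norm at most $1/4$.

The range of $\Omega'-\Omega$ lies in the span of $e_1,e_2,u,v$, and the projection of $e_i$ on this span has length $w_i$. So $|\omega'_{ij}-\omega_{ij}|\le w_iw_j/4$. In both matrices, therefore, the diagonal entries lie in $[1,2]$, and the off-diagonal entries other than that of the pair $(1,2)$ lie in $[w_iw_j/4,\,3w_iw_j/4]$. Every nonzero coefficient is thus at least $\min\{b,1/(8d)\}=b$ in absolute value, and $M\le1+3\sqrt d\le M_0$. After the variables are halved, both models belong to $\mathcal P(M_0)$, and their graphs differ.

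The two Gaussian laws have the same bivariate marginals, except for pairs with one vertex in each group. All such pairs have a common law $P$ in the first model and a common law $P'$ in the second. The laws $P$ and $P'$ have equal univariate marginals, and their covariances differ by $O(t/d)$. By Pinsker's inequality, their total variation distance $s$ is $O(b/M_0^2)$.

To define $Q$, draw $(\zeta_1,\zeta_2)$ from $(P'-P)_+/s$. Set every coordinate in the first group to $\zeta_1$, every coordinate in the second group to $\zeta_2$, and all others to zero. Define $Q'$ in the same way from $(P-P')_+/s$, and let $\varepsilon=s/(1+s)$.

For a pair with one vertex in each group, both mixtures have the law $\max(P,P')/(1+s)$. For any other pair, the law under $Q$ or $Q'$ depends only on the univariate marginals of $(\zeta_1,\zeta_2)$. These agree, because the univariate marginals of $P'-P$ vanish.
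\end{proof}

\end{document}
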